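\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\intd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Collision frequency of the circular Dyson model in the thermodynamic limit and its condensation transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
The particles of the Dyson model, the multivariate Bessel process of type $A$, collide when the multiplicity $k$ lies in $(0,1/2)$, and the collision times then have Hausdorff dimension $d=1/2-k$ for any number of particles. We study how frequent these collisions are in the thermodynamic limit. For $0<k<1/2$, we consider the stationary model with $N$ particles on a circle of length $N$. We prove that its collision local time up to time $T$, divided by $NT$, satisfies a large deviation principle with speed $NT$ as $N$ and $T$ tend to infinity at arbitrary relative speed. The rate function vanishes at a single explicit frequency, and it has a phase transition at a strictly larger frequency $a_c$: exactly for $a\geq a_c$, it is given by a fixed multiple of $a^{1/(1-d)}$ minus $\pi^2k^2/6$. If paths are weighted by an exponential of the local time, then the particles fill the circle for every bias up to the critical one. For a sufficiently strong bias they condense and leave a positive fraction of the circle empty.
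\end{abstract}

\section{Introduction and main result}\label{sc:intro}

A multivariate Bessel process is a Brownian motion in a Weyl chamber with a singular repulsion from each wall. For the root system of type $A$, the coordinates can be read as the positions of $N$ ordered particles, and one obtains the Dyson model \cite{Dyson}, with stochastic differential equation (SDE)
\[
\ud X_i(t)=\ud B_i(t)+k\sum_{j\neq i}\frac{\ud t}{X_i(t)-X_j(t)} .
\]
The multiplicity $k>0$ is half of the parameter $\beta$ of random matrix theory. This SDE has a unique strong solution, and neighboring particles collide precisely when $k<1/2$ \cite{CL97,Demni}.

Hufnagel and Andraus showed that in this regime the set of collision times has Hausdorff dimension
\[
d:=\frac12-k
\]
\cite{HA21}, and they extended the formula to all reduced root systems by means of the alternating polynomial \cite{HA23}. They interpret $d$ as a measure of the frequency of collisions. Since it does not depend on $N$, they expect it to persist in the thermodynamic limit. More general coefficients were treated in \cite{AHM}, and Assiotis and Suzuki proved that the infinite system which is reversible for the $\mathrm{Sine}_\beta$ process collides if and only if $\beta<1$ \cite{AS1,AS2}. These results tell us that collisions occur and how they look locally. They do not tell us how many collisions a large system produces, how unlikely a different amount is, or how the system would achieve that amount. These are the questions we address.

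In order to fix the density, we place the particles on a circle of length $N$ \cite{CL01}:
\begin{equation}\label{eq:SDE}
\ud X_i(t)=\ud B_i(t)+\frac{\pi k}{N}\sum_{\substack{1\leq j\leq N\\ j\neq i}}\cot\frac{\pi(X_i(t)-X_j(t))}{N}\intd t ,
\end{equation}
with $X_1\leq\dots\leq X_N\leq X_{N+1}:=X_1+N$. We start the process from its invariant law and denote the gaps by $r_i(x):=x_{i+1}-x_i$. As there are uncountably many collision times, we measure them with the \emph{collision local time}
\begin{equation}\label{eq:L}
L_T:=\lim_{\delta\to0}\frac{1+2k}{\delta^{1+2k}}\sum_{i=1}^N\int_0^T\one_{\{r_i(X(t))<\delta\}}\intd t .
\end{equation}
The limit exists in $L^2$ by Lemma~\ref{lm:FK}, and we call $L_T/(NT)$ the \emph{collision frequency}. Atypical frequencies are selected by the biased laws $\Pbb^\lambda$, $\lambda\in\R$, which have density $\ee^{\lambda L_T}/\Ebb[\ee^{\lambda L_T}]$. Under $\Pbb^\lambda$, the mean fraction of the circle that lies within distance $K/2$ of a particle is
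\[
O_{N,T}(\lambda,K):=\frac1{NT}\,\Ebb^\lambda\int_0^T\sum_{i=1}^N\min\{r_i(X(t)),K\}\intd t .
\]
We define the lower and upper \emph{occupied fractions} by
\[
\underline O(\lambda):=\lim_{K\to\infty}\liminf_{N,T\to\infty}O_{N,T}(\lambda,K),\qquad
\overline O(\lambda):=\lim_{K\to\infty}\limsup_{N,T\to\infty}O_{N,T}(\lambda,K).
\]
Here and below, $N,T\to\infty$ means only that $\min\{N,T\}\to\infty$.

\begin{theorem}\label{th:main}
Let $0<k<1/2$, and let $X$ be the stationary solution of \eqref{eq:SDE}.
\begin{enumerate}
\item[(i)] For every $\lambda\in\R$, the limit
\[
\Phi(\lambda):=\lim_{N,T\to\infty}\frac1{NT}\log\Ebb\big[\ee^{\lambda L_T}\big]
\]
exists and is finite, and $\Phi$ is continuously differentiable. The collision frequency satisfies a large deviation principle with speed $NT$ and good rate function $I(a):=\sup_\lambda\{\lambda a-\Phi(\lambda)\}$. The only zero of $I$ is
\[
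a_*:=(2\pi k)^{2k}\frac{\Gamma(1+k)^3}{\Gamma(1+2k)\Gamma(1+3k)} .
\]
\item[(ii)] There are constants $\kappa\in(0,\infty)$ and $\lambda_c\in(0,15)$, depending only on $k$, such that for $\lambda>0$
\[
\Phi(\lambda)\leq\frac{\pi^2k^2}{6}+\kappa\lambda^{1/d},
\]
with equality if and only if $\lambda\geq\lambda_c$. The frequency $a_c:=\Phi'(\lambda_c)$ is strictly larger than $a_*$, and for $a>0$
\[
I(a)\geq(1-d)\Big(\frac d\kappa\Big)^{\frac d{1-d}}a^{\frac1{1-d}}-\frac{\pi^2k^2}{6},
\]
with equality if and only if $a\geq a_c$. In particular, $\Phi$ is not analytic at $\lambda_c$ and $I$ is not analytic at $a_c$.
\item[(iii)] For $\lambda\leq\lambda_c$ we have $\underline O(\lambda)=\overline O(\lambda)=1$. For $\lambda\geq\lambda_c$ we have
\[
\Big(\frac{\lambda_c}{\lambda}\Big)^{\frac1{2d}}\leq\underline O(\lambda)\leq\overline O(\lambda)\leq3\Big(\frac5\lambda\Big)^{\frac1{2d}} .
\]
\end{enumerate}
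\end{theorem}

The Hausdorff dimension thus has a macroscopic meaning in the thermodynamic limit: it determines the exact shape of the rate function above $a_c$. The theorem also shows a collective effect that the dimension cannot detect. A moderate excess of collisions is produced by a gas that still fills the circle. A large excess is produced by a condensed phase surrounded by vacuum, even though the force in \eqref{eq:SDE} is repulsive. The constants $\kappa$ and $\lambda_c$ come from a variational problem which we do not solve in closed form. The upper bound in (iii) guarantees a vacuum for $\lambda>5\cdot9^d$; we do not decide whether it is present for every $\lambda>\lambda_c$.

Already the finiteness of $\Phi$ depends on the repulsion. For $k=0$ and $\lambda>0$ the problem reduces to the attractive $\delta$-Bose gas, whose ground state energy is of order $-N^3$ \cite{McGuire}. For $k>0$ it reduces to the Calogero--Sutherland Hamiltonian \cite{Sutherland} with an additional contact interaction. Its pair potential $-k(1-k)/r^2$ is attractive, so that the local exclusion bounds of Lundholm and Solovej \cite{LS}, which require $k\geq1$, do not apply. The number $a_*$ is the known short-distance coefficient of the two-point function of the log-gas \cite[Chapter 13]{Forrester}; the new statement about it is that every other frequency has an exponential cost of order $NT$. Phase separation under a bias on the activity has been studied for diffusive systems in the physics literature \cite{LGW,JTS}, and dynamical phase transitions for the number of collisions in the Kac walk are studied in \cite{BBBH}.

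Our starting point is the harmonicity of the alternating polynomial, which also underlies \cite{HA23}. We truncate this polynomial by keeping only the pairs of particles with nearby labels. Such products are the ground states of the truncated Calogero--Sutherland models \cite{JK,PBOC}, and they fail to be harmonic by an explicit three-body term. We show that this term dominates the long-range attraction. This leads to Hardy and trace inequalities whose constants do not depend on $N$, and then to the existence of $\Phi$. Differentiability away from the origin follows from scaling. At the origin, we combine the monotonicity of the gap dynamics observed by Tsai \cite{Tsai} with a quantitative form of Liggett's argument on discrepancies of opposite sign \cite{Liggett}. Finally, the transition comes from an inequality which says that, for $\lambda>0$, closing a large gap lowers the energy by a fixed amount, whatever the other particles do.

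Section~\ref{sc:setting} fixes the notation and introduces the quadratic forms. The estimates that are uniform in $N$ are proved in Section~\ref{sc:estimates}, and the thermodynamic limit is taken in Section~\ref{sc:limit}. Section~\ref{sc:typical} treats the typical frequency and proves part (i) of the theorem. Parts (ii) and (iii) are proved in Section~\ref{sc:condensation}.

\section{Setting, definitions, and properties}\label{sc:setting}

From now on $0<k<1/2$. The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $N$ or $T$, and unless we say otherwise they depend only on $k$.

\subsection{The line and the circle}

We work in two geometries at once. On the \emph{line}, the state space is the Weyl chamber $W:=\{x\in\R^N:x_1\leq\dots\leq x_N\}$, and $V(x):=\prod_{i<j}(x_j-x_i)$ is the alternating polynomial. On the \emph{circle}, the state space $W_\circ$ consists of the non-decreasing sequences $(x_i)_{i\in\Z}$ with $x_{i+N}=x_i+N$, taken modulo the addition of $N$ to all entries. It is compact, we use $x_1,\dots,x_N$ as coordinates, and we put
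\[
V(x):=c_N\prod_{1\leq i<j\leq N}\sin\frac{\pi(x_j-x_i)}N .
\]
In both cases $\mu:=V^{2k}\ud x$. The constant $c_N$ makes $\mu$ a probability measure on $W_\circ$, namely the invariant law of \eqref{eq:SDE}.

On the circle, we assume that $N$ exceeds a constant depending on $k$. There, a sum or product over all indices, or over all tuples of indices, is taken over the integers modulo a simultaneous shift by $N$. Once one index is fixed, the others range over $\Z$. With this convention, the drift $b:=k\nabla\log V$ satisfies in both geometries
\begin{equation}\label{eq:drift}
b_i=\lim_{n\to\infty}\sum_{j:\,0<|j-i|\leq n}\frac k{x_i-x_j},\qquad
b_{i+1}-b_i=\frac{2k}{r_i}-kr_i\Omega_i,
\end{equation}
where $\Omega_i:=\sum_{j\neq i,i+1}(x_j-x_i)^{-1}(x_j-x_{i+1})^{-1}$. We also define
\[
S_n:=\sum_i\frac1{(x_{i+n}-x_i)^2},\qquad G_g:=\sum_ig(r_i)
\]
for $n\geq1$ and $g:[0,\infty)\to\R$. For integers $n,q\geq1$ we have
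\begin{equation}\label{eq:S}
S_{n+1}\leq S_n,\qquad S_{qn}\leq q^{-2}S_n,\qquad\sum_{j\geq n}S_j\leq2nS_n .
\end{equation}
The second inequality follows from $(y_1+\dots+y_q)^{-2}\leq q^{-3}\sum_ly_l^{-2}$, and the third from the first two.

The harmonicity of the alternating polynomial and its trigonometric counterpart \cite{Sutherland} give
\begin{equation}\label{eq:harmonic}
\frac{\Delta V^k}{2V^k}=-k(1-k)\sum_{n\geq1}S_n-E_N,\qquad
E_N:=\begin{cases}0&\text{on the line,}\\[2pt]
\dfrac{\pi^2k^2N}6-\dfrac{\pi^2k}{6N}&\text{on the circle.}\end{cases}
\end{equation}
On the circle, this uses that the three mixed products of cotangents belonging to a triple of particles add up to $-1$, and that
\[
\sum_{n\geq1}S_n=\frac{\pi^2}{N^2}\sum_{1\leq i<j\leq N}\sin^{-2}\frac{\pi(x_j-x_i)}N+\frac{\pi^2}{6N}.
\]

\subsection{Quadratic forms}

A \emph{test function} is a real Lipschitz function whose support is compact and contains no triple collision, that is, no point with $x_{i+2}=x_i$ for some $i$. It need not vanish on the walls. We write $\|f\|$ for the norm in $L^2(\mu)$, and we call $f$ \emph{normalized} if $\|f\|=1$. We put
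\[
\av G_f:=\int Gf^2\intd\mu,\qquad\cE(f):=\frac12\int|\nabla f|^2\intd\mu,\qquad H(f):=\cE(f)+E_N\|f\|^2 .
\]
With $G^\delta:=(1+2k)\delta^{-1-2k}\sum_i\one_{\{r_i<\delta\}}$, the \emph{collision form} and the \emph{biased energy} are
\[
\sigma(f):=\lim_{\delta\to0}\av{G^\delta}_f=\sum_i\int f^2\,\frac{V^{2k}}{r_i^{2k}}\,\delta_0(r_i)\intd x,\qquad Q_\lambda:=H-\lambda\sigma .
\]
We often describe a test function by its \emph{wave function} $\Psi:=fV^k$, and then we write $H[\Psi]$, $\sigma[\Psi]$ and $Q_\lambda[\Psi]$. Both $\|f\|$ and $\sigma[\Psi]$ are determined by the measure $\Psi^2\ud x$.

The density $V^{2k}$ vanishes on the walls and has a locally integrable gradient. Hence, for Lipschitz $f$ with compact support and a vector field $F$ that is Lipschitz near this support,
\begin{equation}\label{eq:ibp}
\av{\operatorname{div}F+2b\cdot F}_f=-2\int fF\cdot\nabla f\intd\mu .
\end{equation}
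The product rule gives the usual localization formula: for Lipschitz functions with $\sum_\alpha\chi_\alpha^2=1$,
\begin{equation}\label{eq:IMS}
Q_\lambda(f)=\sum_\alpha Q_\lambda(\chi_\alpha f)-\frac12\Big\langle\sum_\alpha|\nabla\chi_\alpha|^2\Big\rangle_f .
\end{equation}
We will repeatedly use the following ground state substitution.

\begin{lemma}\label{lm:weight}
Let $f$ be a test function, and let $\psi/V^k$ be smooth and positive near its support. Write $\Psi=fV^k=\varphi\psi$. Then
\[
H[\Psi]=\int\Big(\frac12|\nabla\varphi|^2+U_\psi\varphi^2\Big)\psi^2\intd x,\qquad
U_\psi:=-\frac{\Delta\psi}{2\psi}-k(1-k)\sum_{n\geq1}S_n .
\]
\end{lemma}
\begin{proof}
With $u:=\psi/V^k$ we have $|\nabla f|^2=u^2|\nabla\varphi|^2+\nabla u\cdot\nabla(u\varphi^2)$. We integrate the last term by parts, use $\operatorname{div}(V^{2k}\nabla u)=V^k\Delta\psi-\psi\Delta V^k$, and insert \eqref{eq:harmonic}.
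\end{proof}

We record two consequences. Let $\Psi'$ and $\Psi''$ be normalized wave functions on the line whose particles are confined to disjoint open intervals. We take for $\psi$ the $k$-th power of the product of the two alternating polynomials. Then $U_\psi\leq0$, so
\begin{equation}\label{eq:product}
Q_\lambda[\Psi'\otimes\Psi'']\leq Q_\lambda[\Psi']+Q_\lambda[\Psi''] .
\end{equation}
Next, suppose that $x_N-x_1<N$ on the support of $\Psi$, and that $x_1$ stays in an interval of length less than $N$. Then $\Psi$ is a wave function in both geometries. Using the weight of the line as $\psi$ on the circle, we find
\begin{equation}\label{eq:wrap}
Q^{\mathrm{circle}}_\lambda[\Psi]=Q^{\mathrm{line}}_\lambda[\Psi]-k(1-k)\int\Xi\,\Psi^2\intd x,\qquad
\Xi:=\sum_{i=1}^N\sum_{j>N}\frac1{(x_j-x_i)^2}.
\end{equation}

Finally, we recall the connection with the process. The SDE \eqref{eq:SDE} has a unique strong solution from every starting point, and its drift is locally integrable in time \cite{CL01}. The closure of $\cE$ on the Lipschitz functions on $W_\circ$ is a regular Dirichlet form. By \eqref{eq:ibp} and the Fukushima decomposition \cite[Chapter 5]{FOT}, its diffusion solves \eqref{eq:SDE}. It is therefore the Dirichlet form of $X$, and we denote the generator by $\cL=\frac12\Delta+b\cdot\nabla$. Test functions form a core, because cutting off the $\varepsilon$-neighborhood of the triple collisions costs an energy $O(\varepsilon^{6k})$ for fixed $N$. Since $\log V$ is concave, the distance between two solutions driven by the same Brownian motion does not increase. Consequently, the semigroup $\ee^{t\cL}$ does not increase Lipschitz constants.

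\section{Estimates independent of the particle number}\label{sc:estimates}

In this section we bound the collision form by the energy. The first three lemmas hold in both geometries. For $m\geq1$, with $2m<N$ on the circle, we introduce
\[
\psi_m:=\prod_{0<j-i\leq m}(x_j-x_i)^k,\qquad
Y_m:=\sum_{\substack{i<j<l\\ j-i\leq m,\ l-j\leq m,\ l-i>m}}\frac1{(x_j-x_i)(x_l-x_j)} .
\]
The ratio $\psi_m/V^k$ is smooth and positive away from triple collisions, so Lemma~\ref{lm:weight} applies with $\psi=\psi_m$ to every test function. The next identity is the one behind the models of \cite{JK,PBOC}.

\begin{lemma}\label{lm:truncation}
We have $U_{\psi_m}=k^2Y_m-k(1-k)\sum_{n>m}S_n$.
\end{lemma}
\begin{proof}
We expand $\Delta\psi_m/\psi_m=|\nabla\log\psi_m|^2+\Delta\log\psi_m$. The terms that involve a single pair add up to $-2k(1-k)\sum_{n\leq m}S_n$. A triple $i<j<l$ with $l-i\leq m$ contributes three mixed terms, one centered at each of its particles, and their sum is zero. If $l-i>m$, only the term centered at $j$ can occur. It does so when $j-i\leq m$ and $l-j\leq m$, and it equals $-2k^2(x_j-x_i)^{-1}(x_l-x_j)^{-1}$.
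\end{proof}

The many-particle Hardy inequality for $S_1$ \cite{HHLT} has no analogue for our test functions, since $r_i^{-2}$ is not locally $\mu$-integrable. We obtain one for $Y_1=\sum_i(r_ir_{i+1})^{-1}$ instead. This quantity controls the other sums that we need, because \eqref{eq:S} gives
\begin{equation}\label{eq:Y1}
\sum_{n\geq2}S_n\leq4S_2\leq Y_1,\qquad\sum_i\Omega_i\leq2Y_1+2\sum_{n\geq2}S_n\leq4Y_1 .
\end{equation}

\begin{lemma}\label{lm:Hardy}
For every test function $f$, with $\varphi:=fV^k/\psi_1$,
\[
\av{Y_1}_f+\int|\nabla\varphi|^2\psi_1^2\intd x\leq CH(f).
\]
\end{lemma}
\begin{proof}
We begin with particles whose labels are far apart. Let $q:=\lceil2/k\rceil$, $m:=2q$, and
\[
S:=\sum_{n=2q+1}^{3q}S_n\geq qS_{3q}.
\]
A pair $i<l$ with $2q<l-i\leq3q$ appears in $Y_m$ together with $2m+1-(l-i)\geq q$ indices $j$. Each such term is at least $4(x_l-x_i)^{-2}$, so $Y_m\geq4qS$. By \eqref{eq:S}, we have $\sum_{n>m}S_n\leq S+6qS_{3q}\leq7S$. Hence
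\[
U_{\psi_m}\geq(4k^2q-7k)S\geq kS\geq2S_{3q},
\]
and Lemma~\ref{lm:weight} gives $2\av{S_{3q}}_f\leq H(f)$.

Next, we show that
\begin{equation}\label{eq:induction}
\av{S_n}_f\leq C\big(H(f)+\av{S_{n+1}}_f\big),\qquad2\leq n<3q .
\end{equation}
Consider a block $B=\{i,\dots,i+n\}$ with center of mass $\bar x$. Let $y$ be the vector with entries $y_j:=x_j-\bar x$ for $j\in B$ and zero otherwise, and let $R_B:=|y|$. Then
\[
\frac12(x_{i+n}-x_i)^2\leq R_B^2\leq(n+1)(x_{i+n}-x_i)^2 .
\]
With $\zeta(t):=\min\{(t-1)_+,1\}$, we define
\[
\chi_B:=\zeta(r_{i-1}/R_B)\,\zeta(r_{i+n}/R_B),\qquad F_B:=\chi_B\,\frac y{R_B^2}.
\]
On the line, a factor that refers to a missing neighbor is omitted. From \eqref{eq:drift} and $\sum_jy_j=0$ we obtain
\[
\operatorname{div}F_B+2b\cdot F_B=\chi_B\frac{n-2+kn(n+1)}{R_B^2}+\frac{\nabla\chi_B\cdot y}{R_B^2}
-\frac{2k\chi_B}{R_B^2}\sum_{l\notin B}\sum_{j\in B}\frac{y_j^2}{(x_l-x_j)(x_l-\bar x)} .
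\]
Let $\ell_{B,l}$ be the diameter of the set of particles with labels in $B\cup\{l\}$. Where $\chi_B>0$, both neighboring gaps exceed $R_B$, so that $|x_l-x_j|$ and $|x_l-\bar x|$ are at least $\ell_{B,l}/3$. Where $\chi_B<1$, one of these gaps is smaller than $2R_B$, so that $\ell_{B,l}\leq4R_B$ for a neighbor $l$. Moreover, $|\nabla\chi_B|\leq CR_B^{-1}\one_{\{\chi_B<1\}}$ almost everywhere. It follows that
\[
\operatorname{div}F_B+2b\cdot F_B\geq\frac{6k}{R_B^2}-C\sum_{l\notin B}\ell_{B,l}^{-2}.
\]
We sum over all blocks and write $Z:=\sum_BR_B^{-2}$. By \eqref{eq:S}, the negative terms add up to at most $CS_{n+1}$ in absolute value. Also, $|\sum_BF_B|^2\leq(n+1)Z$. Thus \eqref{eq:ibp} yields
\[
6k\av Z_f\leq C\av{S_{n+1}}_f+C\sqrt{\av Z_fH(f)} .
\]
As $\av Z_f$ is finite and $S_n\leq(n+1)Z$, this proves \eqref{eq:induction}.

Downward induction now gives $\av{S_2}_f\leq CH(f)$. Lemmas~\ref{lm:weight} and~\ref{lm:truncation} with $m=1$, together with \eqref{eq:Y1}, complete the proof:
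\[
\frac12\int|\nabla\varphi|^2\psi_1^2\intd x+k^2\av{Y_1}_f=H(f)+k(1-k)\sum_{n\geq2}\av{S_n}_f\leq CH(f).\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:trace}
Let $\delta>0$, and let $g\geq0$ be supported in $[0,\delta]$ with $\int_0^\delta g(r)r^{2k}\intd r=1$. For every test function $f$,
\begin{align}
|\sigma(f)-\av{G_g}_f|&\leq C\Big(\delta^{2d}H(f)+\sqrt{\delta^{2d}H(f)\sigma(f)}\Big),\label{eq:approx}\\
\sigma(f)&\leq C\big(\delta^{2d}H(f)+\delta^{2d-2}N\|f\|^2\big).\label{eq:trace}
\end{align}
\end{lemma}
\begin{proof}
Put $\gamma(r):=r^{-2k}\int_r^\infty g(s)s^{2k}\intd s$ and $F:=\frac12\sum_i\gamma(r_i)\nabla r_i$. Since $\gamma'+2k\gamma/r=-g$, formula \eqref{eq:drift} gives
\[
\operatorname{div}F+2b\cdot F=-G_g-k\sum_i\gamma(r_i)r_i\Omega_i .
\]
The vector field $f^2V^{2k}F$ is continuous up to the walls and has integrable derivatives. As $r^{2k}\gamma(r)\to1$ for $r\to0$, its total inward flux through the walls is $\sigma(f)$. By the divergence theorem,
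\[
\sigma(f)-\av{G_g}_f=k\Big\langle\sum_i\gamma(r_i)r_i\Omega_i\Big\rangle_f-2\int fF\cdot\nabla f\intd\mu .
\]
Let $Z:=\av{\sum_ir_i^{-4k}\one_{\{r_i<\delta\}}}_f$, which is finite because $2k<1$. We have $\gamma(r)r\leq\delta^{2d}$ and $\av{|F|^2}_f\leq Z/2$. Therefore \eqref{eq:Y1} and Lemma~\ref{lm:Hardy} give
\begin{equation}\label{eq:pretrace}
|\sigma(f)-\av{G_g}_f|\leq C\delta^{2d}H(f)+2\sqrt{ZH(f)} .
\end{equation}
The function $g(r)=2d\,\delta^{-2d}r^{-4k}\one_{\{r<\delta\}}$ is admissible, and for it $\av{G_g}_f=2d\,\delta^{-2d}Z$. With this choice, \eqref{eq:pretrace} implies $Z\leq C\delta^{2d}(\sigma(f)+\delta^{2d}H(f))$. Inserting this bound into \eqref{eq:pretrace} for general $g$ proves \eqref{eq:approx}. For \eqref{eq:trace}, we choose $G_g=G^\delta\leq2N\delta^{2d-2}$ and absorb the square root.
\end{proof}

Choosing $\delta$ such that $C|\lambda|\delta^{2d}=1/2$ in \eqref{eq:trace}, we arrive at the stability bound
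\begin{equation}\label{eq:stability}
Q_\lambda(f)\geq\frac12H(f)-C|\lambda|^{1/d}N\|f\|^2 .
\end{equation}
On the circle we have $N\|f\|^2\leq CH(f)$. For $\delta\leq1$ and bounded $g$ as in Lemma~\ref{lm:trace}, this gives
\begin{equation}\label{eq:circletrace}
\sigma(f)\leq CH(f),\qquad|\sigma(f)-\av{G_g}_f|\leq C\delta^dH(f).
\end{equation}
Thus $\sigma$ extends continuously to the domain of the Dirichlet form. The bounds \eqref{eq:trace}, \eqref{eq:stability} and \eqref{eq:circletrace} remain valid there, and so does $\av{Y_1}_f\leq CH(f)$ by Fatou's lemma.

For any bounded measurable $g$, the form $Q_\lambda(f)+\av{G_g}_f$ on the circle is closed and bounded below. We denote its operator by $\mathcal A_{\lambda,g}$ and the bottom of its spectrum by $P_N(\lambda,g)$.

\begin{lemma}\label{lm:FK}
The limit \eqref{eq:L} exists in $L^2(\Pbb)$, and for bounded measurable $g$,
\begin{equation}\label{eq:FK}
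\Ebb\exp\Big(\lambda L_T-\int_0^TG_g(X(t))\intd t\Big)=\big(1,\ee^{T(E_N-\mathcal A_{\lambda,g})}1\big)_{L^2(\mu)}\leq\ee^{T(E_N-P_N(\lambda,g))} .
\end{equation}
Moreover, $\mathcal A_{\lambda,g}$ has a normalized ground state $f$ that is invariant under rotations of the circle and under the relabeling $(x_i)\mapsto(x_{i+1})$. It satisfies $H(f)\leq CN$, where $C$ is uniform for bounded $|\lambda|$ and $\sup|g|$.
\end{lemma}
\begin{proof}
We polarize \eqref{eq:circletrace} and set one argument equal to $1$. This shows that $G^\delta$ is Cauchy, as $\delta\to0$, for the norm $(G,(1-\cL)^{-1}G)^{1/2}$. By stationarity and the spectral theorem, this norm bounds the $L^2(\Pbb)$-norm of $\int_0^TG(X(t))\intd t$ up to a factor depending on $T$. Hence $L_T$ exists.

If $L_T$ and $\sigma$ are replaced by their approximations through $G^\delta$, the equality in \eqref{eq:FK} is the Feynman--Kac formula for a bounded potential. By \eqref{eq:circletrace}, the corresponding operators are uniformly bounded below for small $\delta$, and they converge in the norm resolvent sense \cite[Theorem VIII.25]{RS}. Their semigroups therefore converge. The same formula with $2\lambda$ and $2g$ shows that the exponentials are uniformly integrable, and \eqref{eq:FK} follows.

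By \eqref{eq:circletrace}, we have $\av{\sum_i\one_{\{r_i<\delta\}}}_f\leq C\delta^{1+2k}H(f)$. Together with Rellich's theorem away from the walls, this shows that the form domain is compactly embedded in $L^2(\mu)$. So a minimizer exists. The absolute value of a minimizer is again one, and it is positive in the connected interior of $W_\circ$ by Harnack's inequality. The positive normalized minimizer is thus unique, and it inherits the symmetries of the form. Finally, the trial function $1$ gives $P_N(\lambda,g)\leq CN$, and then \eqref{eq:stability} gives $H(f)\leq CN$.
\end{proof}

\section{Thermodynamic limit}\label{sc:limit}

We first construct the energy per particle by subadditivity, as is customary \cite{Ruelle}, and then compare an interval with the circle. Let $D_N(\ell,\lambda)$ be the infimum of $Q_\lambda$ over the normalized test functions on the line whose $N$ particles are confined to $(0,\ell)$.

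\begin{lemma}\label{lm:e}
For $v>0$ and $\lambda\in\R$, the limit
\[
e(v,\lambda):=\lim_{N\to\infty}\frac{D_N(vN,\lambda)}N=\inf_N\frac{D_N(vN,\lambda)}N
\]
exists and is finite. It is convex and non-increasing in $v$, it is concave in $\lambda$, and for $t>0$
\begin{equation}\label{eq:scaling}
e(v,\lambda)=t^2e(tv,t^{-2d}\lambda).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:product}, we have $D_{N+M}(\ell+\ell',\lambda)\leq D_N(\ell,\lambda)+D_M(\ell',\lambda)$. Fekete's lemma and \eqref{eq:stability} give the first claim. Monotonicity in $v$ is clear, and the case $M=N$ gives midpoint convexity, hence convexity. As a function of $\lambda$, $e$ is an infimum of affine functions. A norm-preserving dilation of the wave function by $t$ multiplies $H$ by $t^{-2}$ and $\sigma$ by $t^{2d-2}$, which proves \eqref{eq:scaling}.
\end{proof}

The next lemma shows that the circle can be cut open at a logarithmic cost.

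\begin{lemma}\label{lm:open}
Let $g$ be bounded and measurable. There is a normalized test function on the line, with particles confined to an open interval of length $N+1$, whose wave function satisfies
\[
Q_\lambda[\Psi]+\int G_g\Psi^2\intd x\leq P_N(\lambda,g)+C\log N .
\]
Here $C$ may depend on $\lambda$ and $\sup|g|$.
\end{lemma}
\begin{proof}
Let $f$ be the ground state from Lemma~\ref{lm:FK}. Under the law $f^2\mu$, the position $x_1$ is uniform modulo $N$ and independent of the gaps. The relabeling symmetry, \eqref{eq:S} and Lemma~\ref{lm:Hardy} give
\begin{equation}\label{eq:decay}
\av{(x_{i+n}-x_i)^{-2}}_f=\frac1N\av{S_n}_f\leq\frac C{n^2},\qquad n\geq2 .
\end{equation}
By Markov's inequality, there is a $\delta>0$ independent of $N$ such that $r_N+r_{N+1}\geq4\delta$ with probability at least $1/2$. Hence $r_N\geq2\delta$ with probability at least $1/4$.

Let $\chi_0$ be a fixed tent function supported in $[0,1]$, and put
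\[
\chi:=\chi_0(x_1)\min\{(r_N/\delta-1)_+,1\}.
\]
Then $\av{\chi^2}_f\geq c/N$ and $\av{|\nabla\chi|^2}_f\leq C/N$. Testing the eigenvalue equation for $f$ against $\chi^2f$, we get
\[
Q_\lambda(\chi f)+\av{G_g}_{\chi f}=P_N(\lambda,g)\|\chi f\|^2+\frac12\av{|\nabla\chi|^2}_f\leq\big(P_N(\lambda,g)+C\big)\|\chi f\|^2 .
\]
The sum $\Xi$ in \eqref{eq:wrap} contains $\min\{n,N\}$ pairs with $j-i=n$. The only term with $n=1$ is $r_N^{-2}$, which is at most $\delta^{-2}$ on the support of $\chi$. By \eqref{eq:decay},
\[
\av\Xi_{\chi f}\leq\frac CN\Big(\delta^{-2}+\sum_{n\geq2}\frac{\min\{n,N\}}{n^2}\Big)\leq C\log N\,\|\chi f\|^2 .
\]
Since $\Xi$ is bounded on the support of $\chi$, both estimates persist, with larger constants, when $f$ is replaced by a sufficiently close test function. We then normalize $\chi f$ and apply \eqref{eq:wrap}. Dropping the term $g(r_N)$ from $G_g$ changes the result by at most $\sup|g|$.
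\end{proof}

\begin{theorem}\label{th:limit}
For every $\lambda\in\R$ we have $P_N(\lambda,0)/N\to e(1,\lambda)$, and the limit $\Phi(\lambda)$ exists and equals
\begin{equation}\label{eq:Phi}
\Phi(\lambda)=\frac{\pi^2k^2}6-e(1,\lambda).
\end{equation}
In particular, $e(1,0)=\pi^2k^2/6$. The function $\Phi$ is differentiable at every $\lambda\neq0$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lm:e} and~\ref{lm:open} give $P_N(\lambda,0)\geq Ne(1+1/N,\lambda)-C\log N$. Since $e$ is continuous in $v$, this yields $\liminf P_N(\lambda,0)/N\geq e(1,\lambda)$. By \eqref{eq:FK}, it also yields the upper bound in \eqref{eq:Phi}.

For the opposite bounds, fix $n$ and a normalized wave function $\Psi_n\geq0$ of $n$ particles in $(0,n)$ with $Q_\lambda[\Psi_n]\leq D_n(n,\lambda)+1$. Constants may now depend on $\Psi_n$ and $\lambda$. We divide $(0,N)$ into $\lfloor N/n\rfloor$ boxes of length $n$ and fewer than $n$ boxes of length one. We put a copy of $\Psi_n$ into each long box and a fixed non-negative one-particle function into each short one. Let $f$ be the test function on the circle whose wave function is the product of all of these. By \eqref{eq:product} and \eqref{eq:wrap},
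\begin{equation}\label{eq:trial}
P_N(\lambda,0)\leq Q_\lambda(f)\leq\frac Nn\big(D_n(n,\lambda)+1\big)+C .
\end{equation}

We claim that $f\leq\ee^{CN}$. The concave function $\log V$ has a critical point, and hence its maximum, at the lattice $x^0:=(i)_{i\in\Z}$. The volume of $W_\circ$ is $N^N/(N-1)!\leq\ee^{2N}$, so $V(x^0)^{2k}\geq\ee^{-2N}$. On the support of $f$, the displacements $u_i:=x_i-i$ satisfy $|u_i|\leq n$. The product formula for the sine gives
\[
\frac{V(x)}{V(x^0)}=\prod_{m\geq1}\prod_{i=1}^N\Big(1+\frac{u_{i+m}-u_i}m\Big).
\]
For $m>4n$ we use $\log(1+t)\geq t-t^2$, valid for $|t|\leq1/2$. The linear terms cancel in the sum over $i$, so these factors contribute at least $\ee^{-nN}$. Consider the $4nN$ remaining factors. Those with both particles in one box reproduce the alternating polynomials of the boxes, up to a factor $\ee^{O(N)}$. The others are bounded below, because the supports are compact subsets of the open boxes. As $\Psi_n$ is bounded by a multiple of the $k$-th power of its alternating polynomial, the claim follows.

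The semigroup in \eqref{eq:FK} preserves positivity. With Jensen's inequality for the spectral measure of $f$, we conclude that
\[
\Ebb\big[\ee^{\lambda L_T}\big]\geq\ee^{-CN}\big(f,\ee^{T(E_N-\mathcal A_{\lambda,0})}f\big)\geq\exp\big(-CN+T(E_N-Q_\lambda(f))\big).
\]
We insert \eqref{eq:trial}, let $N,T\to\infty$, and then let $n\to\infty$. This establishes both limits.

Finally, \eqref{eq:scaling} gives $e(v,\lambda)=v^{-2}e(1,v^{2d}\lambda)$. Suppose that the concave function $e(1,\cdot)$ has a corner at some $\lambda\neq0$. Then the derivative of $v\mapsto e(v,\lambda)$ jumps downward at $v=1$, which contradicts convexity in $v$.
\end{proof}

\section{Typical frequency}\label{sc:typical}

The scaling argument says nothing at $\lambda=0$. There we need to know that all states of small energy have the same collision frequency. We work on the circle throughout this section. We call a sequence of normalized functions $f=f_N$ in the form domain \emph{almost stationary} if $\cE(f)=o(N)$, where $N$ runs through any sequence tending to infinity. The constant function is an example.

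\begin{lemma}\label{lm:Morris}
We have $\sigma(1)/N\to a_*$.
\end{lemma}
\begin{proof}
With $z_j:=\ee^{2\pi\ii t_j}$, the Morris integral \cite[Chapter 4]{Forrester} states that
\begin{align*}
M_n(s)&:=\int_{[0,1]^n}\prod_{j=1}^n|1+z_j|^{2s}\prod_{1\leq j<l\leq n}|z_j-z_l|^{2k}\intd t\\
&=\prod_{j=0}^{n-1}\frac{\Gamma(1+2s+jk)\,\Gamma(1+(j+1)k)}{\Gamma(1+s+jk)^2\,\Gamma(1+k)} .
\end{align*}
There are $N(N-1)$ ordered pairs of unlabeled particles. If one pair is at a small distance $r$, it contributes the factor $(2\pi r/N)^{2k}\ud r/N$ to leading order, and it acts on the other particles as a double charge. Therefore
\begin{align*}
\sigma(1)&=(N-1)\Big(\frac{2\pi}N\Big)^{2k}\frac{M_{N-2}(2k)}{M_N(0)}\\
&=(N-1)\Big(\frac{2\pi}N\Big)^{2k}\frac{\Gamma(1+k)^3}{\Gamma(1+2k)\Gamma(1+3k)}\cdot\frac{\Gamma(1+(N+1)k)}{\Gamma(1+(N-1)k)} .
\end{align*}
The last ratio is asymptotic to $(Nk)^{2k}$.
\end{proof}

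Next, we show that almost stationary states have density one on large scales. For an integer $M\geq1$, let
\[
J_M:=\frac1M\sum_i|x_{i+M}-x_i-M| .
\]

\begin{lemma}\label{lm:density}
If $f$ is almost stationary, then $\lim_{M\to\infty}\limsup_N\av{J_M}_f/N=0$.
\end{lemma}
\begin{proof}
Let $\xi_n:=2\pi n/N$, $z_j:=\ee^{2\pi\ii x_j/N}$ and $p_n:=\sum_{j=1}^Nz_j^n$. We write the cotangent in \eqref{eq:SDE} as $\ii(z_i+z_j)/(z_i-z_j)$ and symmetrize in $i$ and $j$. For $n\geq1$, this gives
\begin{equation}\label{eq:powersums}
\cL p_n=-\frac{1-k}2\xi_n^2p_n-\pi k\xi_n\Big(p_n+\frac1N\sum_{m=1}^{n-1}p_mp_{n-m}\Big).
\end{equation}
For $\eta>0$, let $\mathcal P_\eta(t):=\eta/(\pi(t^2+\eta^2))$. We define real functions $u$ and $\tilde u$ by
\[
u(t)+\ii\tilde u(t):=\frac2N\sum_{n\geq1}\ee^{-\eta\xi_n}\,\overline{p_n}\,\ee^{\ii\xi_nt},
\]
so that $1+u(t)=\sum_{j\in\Z}\mathcal P_\eta(t-x_j)\geq0$. With all integrals taken over $[0,N]$, we have
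\begin{align*}
\int u^2=\int\tilde u^2&=\frac2N\sum_{n\geq1}\ee^{-2\eta\xi_n}|p_n|^2,\\
\int u^3=3\int u\tilde u^2&=\frac6{N^2}\operatorname{Re}\sum_{m,l\geq1}\ee^{-2\eta\xi_{m+l}}p_mp_l\overline{p_{m+l}} .
\end{align*}
Now we put
\[
Z:=\int(3u^2+u^3)\geq2\int u^2,\qquad G:=\frac1N\sum_{n\geq1}\ee^{-2\eta\xi_n}\frac{|p_n|^2}{\xi_n}.
\]
We have $\cL|p_n|^2=2\operatorname{Re}(\overline{p_n}\cL p_n)+N\xi_n^2$, and the first term of \eqref{eq:powersums} contributes with a negative sign. Hence
\[
\cL G\leq\sum_{n\geq1}\xi_n\ee^{-2\eta\xi_n}-\frac{\pi k}3Z\leq\frac N{8\pi\eta^2}-\frac{\pi k}3Z .
\]
Furthermore, $\partial G/\partial x_j=-(\mathcal P_\eta*\tilde u)(x_j)$, so Jensen's inequality gives $|\nabla G|^2\leq\int(1+u)\tilde u^2=Z/3$. By \eqref{eq:ibp},
\[
\frac{\pi k}3\av Z_f-\frac N{8\pi\eta^2}\leq-\av{\cL G}_f=\int f\nabla f\cdot\nabla G\intd\mu\leq\sqrt{\cE(f)\av Z_f},
\]
and therefore
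\begin{equation}\label{eq:u}
\Big\langle\int u^2\Big\rangle_f\leq C\Big(\frac N{\eta^2}+\cE(f)\Big).
\end{equation}

Let $\nu(t):=\#\{j\in\Z:t<x_j\leq t+M\}$. Computing in two ways the area between the counting functions of $(x_i)$ and $(x_{i+M}-M)$ over one period, we find $MJ_M=\int|\nu-M|$. With $h:=\one_{[-M,0)}$, we have
\[
\nu-M=(h-\mathcal P_\eta*h)*\sum_{j\in\Z}\delta_{x_j}+h*u .
\]
Consequently,
\[
\frac{J_M}N\leq\big\|\one_{[0,1]}-\mathcal P_{\eta/M}*\one_{[0,1]}\big\|_{L^1(\R)}+\Big(\frac1N\int u^2\Big)^{1/2}.
\]
The claim follows from \eqref{eq:u} with $\eta=\sqrt M$.
\end{proof}

A coupling takes us from large scales down to single gaps.

\begin{lemma}\label{lm:coupling}
If $f$ is almost stationary, then $\sigma(f)/N\to a_*$.
\end{lemma}
\begin{proof}
Since $H(f)\leq CN$, by \eqref{eq:circletrace} and Lemma~\ref{lm:Morris} it suffices to prove that
\begin{equation}\label{eq:goal}
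\av{G_g}_f-\av{G_g}_1=o(N)
\end{equation}
for each fixed Lipschitz function $g$. Let $X$ and $X'$ solve \eqref{eq:SDE} with the same Brownian motion and with initial laws $f^2\mu$ and $\mu$. If $G$ has a Lipschitz constant of order $\sqrt N$, as $G_g$ and $J_M$ do, then
\begin{equation}\label{eq:slow}
\big|\Ebb G(X(t))-\av G_f\big|=\Big|\int_0^t\!\int f\nabla f\cdot\nabla\ee^{s\cL}G\intd\mu\intd s\Big|\leq t\operatorname{Lip}(G)\sqrt{2\cE(f)}=o(N),
\end{equation}
uniformly for $t$ in bounded intervals.

The differences $w_i:=r_i(X)-r_i(X')$ are absolutely continuous in time, and at almost every time all gaps are positive. We regard $\beta_i:=2k/r_i-kr_i\Omega_i$ as a function of an arbitrary positive $N$-periodic gap sequence. By \eqref{eq:drift},
\[
\dot w_i=\sum_{j=1}^Nq_{ij}w_j,\qquad q_{ij}:=\int_0^1\frac{\partial\beta_i}{\partial r_j}\big(r(X')+\tau w\big)\intd\tau .
\]
The sum $\sum_i\beta_i$ telescopes to zero, so $\sum_iq_{ij}=0$. Every term of $\Omega_i$ is non-increasing in every gap, so $q_{ij}\geq0$ for $i\neq j$. It follows that, at almost every time,
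\begin{equation}\label{eq:dissipation}
-\frac\ud{\ud t}\sum_i|w_i|=\sum_{\substack{i,j=1\\ i\neq j}}^Nq_{ij}\big(|w_j|-\operatorname{sgn}(w_i)w_j\big)\geq2\sum_{i,j=1}^Nq_{ij}|w_j|\one_{\{w_iw_j<0\}} .
\end{equation}

Fix $M<N/2$. For the window of gaps with labels $l,\dots,l+M-1$, we define
\[
\Sigma_l^\pm:=\sum_{i=l}^{l+M-1}(w_i)_\pm,\qquad\ell_l:=\max\{X_{l+M}-X_l,\,X'_{l+M}-X'_l\}.
\]
Let $i<j$ belong to this window. Keeping only the term of $\Omega_i$ that comes from the particle $j+1$, we get
\[
\frac{\partial\beta_i}{\partial r_j}\geq\frac k{(x_{j+1}-x_{i+1})^2}-\frac k{(x_{j+1}-x_i)^2}\geq\frac{2kr_i}{(x_{j+1}-x_i)^3}.
\]
The average of $r_i$ over the segment in the definition of $q_{ij}$ is at least $|w_i|/2$. Thus $q_{ij}\geq k|w_i|/\ell_l^3$. Each pair lies in at most $M$ windows, and $\sum_i|w_i(0)|\leq2N$. Integrating \eqref{eq:dissipation} therefore gives
\begin{equation}\label{eq:opposite}
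\int_0^\infty\sum_l\frac{\Sigma_l^+\Sigma_l^-}{\ell_l^3}\intd t\leq\frac{MN}k .
\end{equation}

Put $\rho_l:=|X_{l+M}-X_l-M|+|X'_{l+M}-X'_l-M|$, so that $|\Sigma_l^+-\Sigma_l^-|\leq\rho_l$. If $\ell_l>2M$, then $\min\{\Sigma_l^+,\Sigma_l^-\}\leq\ell_l\leq2\rho_l$. Otherwise, this minimum is at most $(8M^3\Sigma_l^+\Sigma_l^-/\ell_l^3)^{1/2}$. In both cases,
\[
\Sigma_l^++\Sigma_l^-\leq5\rho_l+2\big(8M^3\Sigma_l^+\Sigma_l^-/\ell_l^3\big)^{1/2}.
\]
We sum over $l$, divide by $M$, and average over $[0,t]$. By \eqref{eq:opposite} and the Cauchy--Schwarz inequality,
\[
\frac1t\int_0^t\sum_i|w_i|\intd s\leq\frac5t\int_0^t\big(J_M(X)+J_M(X')\big)\intd s+\frac{CMN}{\sqrt t}.
\]
We take expectations and apply \eqref{eq:slow} to $G_g$ and to $J_M$. For fixed $t$ and $M$, this yields
\[
\big|\av{G_g}_f-\av{G_g}_1\big|\leq\operatorname{Lip}(g)\Big(5\av{J_M}_f+5\av{J_M}_1+\frac{CMN}{\sqrt t}\Big)+o(N).
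\]
We divide by $N$ and let $N$, $t$ and $M$ tend to infinity in this order. Lemma~\ref{lm:density} then gives \eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{th:typical}
We have $\Phi'(0)=a_*$, and part (i) of Theorem~\ref{th:main} holds. Moreover, $\Phi(\lambda)>\lambda a_*$ for every $\lambda>0$.
\end{theorem}
\begin{proof}
Let $|\lambda|\leq1$, and let $f$ be the ground state of $\mathcal A_{\lambda,0}$. Comparison with the function $1$ gives
\[
\lambda\sigma(1)\leq E_N-P_N(\lambda,0)=\lambda\sigma(f)-\cE(f)\leq\lambda\sigma(f).
\]
Since $\sigma(1)$ and $\sigma(f)$ are at most $CN$, this also shows that $\cE(f)\leq C|\lambda|N$. Let $\lambda_j\to0$ with $\lambda_j\neq0$. By Theorem~\ref{th:limit}, we can choose $N_j\to\infty$ such that $(E_{N_j}-P_{N_j}(\lambda_j,0))/N_j$ is within $\lambda_j^2$ of $\Phi(\lambda_j)$. The corresponding ground states are almost stationary, so Lemma~\ref{lm:coupling} gives $\Phi(\lambda_j)/\lambda_j\to a_*$.

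The convex function $\Phi$ is now finite and differentiable on all of $\R$, and hence continuously differentiable. Under these conditions, the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives the large deviation principle with good rate function $I$, along every sequence $N,T\to\infty$. Also, $I(a)=0$ if and only if $a=\Phi'(0)$.

For the last claim we shrink the small gaps. Let $N$ be even, let $|s|\leq1/2$, and put $m_s(t):=t-st(1-t)(1-2t)$, which is a diffeomorphism of $[0,1]$. The map $\Theta_s$ fixes the particles with odd labels and moves each $x_i$ with even label to
\[
x_{i-1}+m_s(t_i)(x_{i+1}-x_{i-1}),\qquad t_i:=\frac{r_{i-1}}{r_{i-1}+r_i}.
\]
It multiplies every gap by a factor $1+s\alpha$, where $\alpha=\alpha(x)\in[-1,1]$. Away from triple collisions, this factor tends to $1-s$ as the gap tends to zero.

Let $\Psi=\varphi\psi_1$ be the wave function of a normalized test function. We define $\Psi_s=\varphi_s\psi_1$ by
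\[
\varphi_s\circ\Theta_s:=\varphi\prod_{i\text{ even}}j_s(t_i)^{-1/2},\qquad
j_s(t):=m_s'(t)\Big(\frac{m_s(t)(1-m_s(t))}{t(1-t)}\Big)^{2k}.
\]
The function $j_s(t)$ is smooth and positive on $[-1/2,1/2]\times[0,1]$. The measure $\Psi_s^2\ud x$ is the image of $\Psi^2\ud x$ under $\Theta_s$. Hence $\Psi_s$ is normalized and $\sigma[\Psi_s]=(1-s)^{-1-2k}\sigma[\Psi]$. By Lemma~\ref{lm:weight} and a change of variables,
\[
H[\Psi_s]=\int\bigg(\frac12\Big|(D\Theta_s)^{-\top}\Big(\nabla\varphi-\frac\varphi2\sum_{i\text{ even}}\nabla\log j_s(t_i)\Big)\Big|^2+(U_{\psi_1}\circ\Theta_s)\varphi^2\bigg)\psi_1^2\intd x .
\]
The matrix $(D\Theta_s)^{-1}$ is tridiagonal, and each of its entries is a smooth function of $s$ and one $t_i$. The vector $\nabla t_i$ has at most three non-zero entries, and $|\nabla t_i|\leq C/(r_{i-1}+r_i)$. For each summand of $U_{\psi_1}\circ\Theta_s$, the second derivative in $s$ is bounded by a constant times the absolute value of that summand at $s=0$. By \eqref{eq:Y1} and Lemma~\ref{lm:Hardy},
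\[
\Big|\frac{\ud^2}{\ud s^2}H[\Psi_s]\Big|\leq C\int\big(|\nabla\varphi|^2+Y_1\varphi^2\big)\psi_1^2\intd x\leq CH[\Psi].
\]
Thus $H[\Psi_s]+H[\Psi_{-s}]\leq(2+Cs^2)H[\Psi]$, while $H[\Psi_{-s}]\geq E_N$. We let the test function tend to $1$ in the form norm. For $\lambda>0$ and $0<s\leq1/2$, this gives
\[
P_N(\lambda,0)\leq(1+Cs^2)E_N-\lambda(1+s)\sigma(1).
\]
Therefore $\Phi(\lambda)\geq\lambda a_*(1+s)-Cs^2$, which exceeds $\lambda a_*$ for small $s$.
\end{proof}

\section{Condensation}\label{sc:condensation}

By \eqref{eq:scaling} and \eqref{eq:Phi}, the power law in Theorem~\ref{th:main} amounts to the statement that $e(v,1)$ is constant for large $v$. In other words, the particles must gain nothing from additional space. To prove this, we introduce a pressure $p\geq0$ and define, on the line,
\[
\Pi_N(\lambda,p):=\inf\big\{Q_\lambda(f)+p\av{x_N-x_1}_f: f\text{ a normalized test function}\big\}.
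\]
For $s\geq R>0$ and $c_k:=(1+k)(1+2k)(3+2k)\geq3$, we set
\begin{gather}
\tau(R):=\frac{7-c_k\lambda R^{2d}}{R^2},\qquad\theta(r):=\frac\pi2\min\Big\{\frac{(r-s)_+}R,1\Big\},\notag\\
g(r):=p\min\{r,s+R\}+\tau(R)\sin^2\theta(r)+\theta'(r)^2,\label{eq:g}
\end{gather}
where $\theta':=0$ at the two corners of $\theta$. The function $g$ is bounded. The number $\tau(R)$ will bound the change in energy caused by closing one gap larger than $R$.

\begin{lemma}\label{lm:closing}
For every test function $f$ on the line, and with $g$ as in \eqref{eq:g},
\[
Q_\lambda(f)+\av{G_g}_f\geq\Pi_N(\lambda,p)\|f\|^2 .
\]
\end{lemma}
\begin{proof}
We first express the energy in terms of the gaps. Let $\omega:=\prod_ir_i^{2k}$ and $\partial_i:=\partial/\partial r_i$. For a compactly supported Lipschitz function $\varphi$ on $[0,\infty)^{N-1}$, put
\begin{align*}
\mathcal Q(\varphi):={}&\int\Big[\sum_i(\partial_i\varphi)^2+\sum_i\Big(\frac{k^2\varphi^2}{r_ir_{i+1}}-\partial_i\varphi\,\partial_{i+1}\varphi\Big)\Big]\omega\intd r\\
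&+\int\Big[p\sum_ir_i-k(1-k)\sum_{n\geq2}S_n\Big]\varphi^2\omega\intd r-\lambda\sum_i\int\varphi^2\frac\omega{r_i^{2k}}\,\delta_0(r_i)\intd r .
\end{align*}
All terms are finite, by \eqref{eq:Y1} and because $Y_1\omega$ is locally integrable. We claim that
\begin{equation}\label{eq:gapform}
\mathcal Q(\varphi)\geq\Pi_N(\lambda,p)\int\varphi^2\omega\intd r .
\end{equation}
If $\varphi$ vanishes near the triple collisions, we multiply it by an increasingly wide function of the center of mass and apply Lemmas~\ref{lm:weight} and~\ref{lm:truncation} with $m=1$. The general case follows by cutting off the sets $\{r_i+r_{i+1}<\varepsilon\}$, since the squared gradient of such a cutoff has an integral of order $\varepsilon^{4k}$ against $\varphi^2\omega$.

Now let $A\subset\{1,\dots,N-1\}$, and let $\Psi$ be the wave function of a test function on whose support $r_i\geq R$ for all $i\in A$. These gaps split the particles into clusters. We apply Lemma~\ref{lm:weight} with $\psi_A:=\prod_{i\notin A}r_i^k$. As in Lemma~\ref{lm:truncation}, we have on the support of $\Psi$
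\begin{align}
U_{\psi_A}&=\sum_{i,i+1\notin A}\frac{k^2}{r_ir_{i+1}}-k(1-k)\sum_{n\geq2}S_n-\sum_{i\in A}\frac{k(1-k)}{r_i^2}\notag\\
&\geq\sum_{i,i+1\notin A}\frac{k^2}{r_ir_{i+1}}-k(1-k)\sum_{n\geq2}S_n-\frac{|A|}{4R^2}.\label{eq:UA}
\end{align}
We use as coordinates the vector $z$ of the centers of mass of the clusters and the internal gaps $r':=(r_i)_{i\notin A}$. This change of variables preserves Lebesgue measure. Write $\Psi/\psi_A=\varphi_z(r')$. Translations of a cluster are orthogonal to the motions that preserve all centers of mass. Discarding the derivatives in $z$, we therefore obtain
\begin{equation}\label{eq:split}
\frac12\big|\nabla(\Psi/\psi_A)\big|^2\geq\sum_{i\notin A}(\partial_i\varphi_z)^2-\sum_{i,i+1\notin A}\partial_i\varphi_z\,\partial_{i+1}\varphi_z .
\end{equation}

We close the gaps in $A$ with the function $h(r):=(c_kR^{-1-2k})^{1/2}(1-r/R)_+$. A direct computation gives
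\begin{equation}\label{eq:h}
\int_0^\infty h^2r^{2k}\intd r=1,\qquad\int_0^\infty h'^2r^{2k}\intd r-\lambda h(0)^2=\frac{(1+k)(3+2k)-c_k\lambda R^{2d}}{R^2}\leq\tau(R)-\frac1{R^2}.
\end{equation}
For each $z$, let $\tilde\varphi_z(r):=\varphi_z(r')\prod_{i\in A}h(r_i)$. We examine the terms of $\mathcal Q(\tilde\varphi_z)$.

If $i\in A$ or $i+1\in A$, then $\tilde\varphi_z$ factorizes between the variables $r_i$ and $r_{i+1}$. In each of them, an integration by parts gives $\int uu'r^{2k}\intd r=-k\int u^2r^{2k-1}\intd r$. Hence
\[
\int\Big(\frac{k^2\tilde\varphi_z^2}{r_ir_{i+1}}-\partial_i\tilde\varphi_z\,\partial_{i+1}\tilde\varphi_z\Big)\omega\intd r=0 .
\]
For $i\in A$, the term $(\partial_i\tilde\varphi_z)^2$ and the $i$-th boundary term are evaluated by \eqref{eq:h}. The new gaps with labels in $A$ are at most $R$, whereas the old ones, determined by $(z,r')$, are at least $R$. So closing the gaps can only increase each $S_n$, and these sums enter with a negative sign. Comparing with \eqref{eq:UA} and \eqref{eq:split} and using \eqref{eq:gapform}, we conclude that
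\begin{equation}\label{eq:closed}
\Pi_N(\lambda,p)\int\Psi^2\intd x\leq\int\mathcal Q(\tilde\varphi_z)\intd z\leq Q_\lambda[\Psi]+\int\Big(p\sum_{i\notin A}r_i+|A|\big(pR+\tau(R)\big)\Big)\Psi^2\intd x .
\end{equation}

Finally, let $f$ be an arbitrary test function, and put $\chi_A:=\prod_{i\in A}\sin\theta(r_i)\prod_{i\notin A}\cos\theta(r_i)$. Then $\sum_A\chi_A^2=1$ and $\frac12\sum_A|\nabla\chi_A|^2=\sum_i\theta'(r_i)^2$. We apply \eqref{eq:closed} to each $\chi_Af$ and sum over $A$ with the help of \eqref{eq:IMS}. This proves the lemma with $g$ replaced by
\[
p\big(r\cos^2\theta(r)+R\sin^2\theta(r)\big)+\tau(R)\sin^2\theta(r)+\theta'(r)^2,
\]
and this function is at most $g$ because $s\geq R$.
\end{proof}

We transfer this inequality to the biased process. Let $\mathfrak m=\mathfrak m_{N,T,\lambda}$ be the mean empirical law of the gaps under $\Pbb^\lambda$, that is,
\[
\mathfrak m(u):=\frac1{NT}\,\Ebb^\lambda\int_0^TG_u(X(t))\intd t .
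\]
It is a probability measure on $[0,\infty)$ with mean one, and $O_{N,T}(\lambda,K)=\mathfrak m(\min\{r,K\})$. We also put
\[
e^*(p):=\inf_{v>0}\{e(v,\lambda)+pv\}.
\]

\begin{lemma}\label{lm:biased}
For $\lambda\in\R$, $p\geq0$ and $s\geq R>0$, the function \eqref{eq:g} satisfies
\[
\liminf_{N,T\to\infty}\mathfrak m(g)\geq e^*(p)-e(1,\lambda).
\]
\end{lemma}
\begin{proof}
Here constants may depend on $\lambda$, $p$, $s$ and $R$. Choose a Lipschitz function $\chi$ with support in $(-1,1)$ such that $\sum_{j\in\Z}\chi(t-j)^2=1$. On the line, we apply \eqref{eq:IMS} with the functions $\chi(x_1-i)\chi(x_N-j)$, $i,j\in\Z$, for which the localization error is bounded. Each non-zero piece has its particles confined to an open interval of length $\ell=j-i+2$, and $\ell\leq x_N-x_1+4$ on its support. By Lemma~\ref{lm:e},
\[
D_N(\ell,\lambda)\geq Ne(\ell/N,\lambda)\geq Ne^*(p)-p\ell .
\]
Hence $\Pi_N(\lambda,p)\geq Ne^*(p)-C$. Lemmas~\ref{lm:open} and~\ref{lm:closing} now give $P_N(\lambda,g)\geq Ne^*(p)-C\log N$. By Jensen's inequality under $\Pbb^\lambda$ and by \eqref{eq:FK},
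\[
-NT\,\mathfrak m(g)\leq\log\Ebb^\lambda\exp\Big(-\int_0^TG_g(X(t))\intd t\Big)\leq T\big(E_N-P_N(\lambda,g)\big)-\log\Ebb\big[\ee^{\lambda L_T}\big].
\]
We divide by $NT$ and use \eqref{eq:Phi}.
\end{proof}

\begin{proof}[Proof of parts (ii) and (iii) of Theorem~\ref{th:main}]
We draw two conclusions from Lemma~\ref{lm:biased}. First, take $s=R$ and let $R\to\infty$. The last two terms of \eqref{eq:g} tend to zero uniformly, so
\[
p\,\underline O(\lambda)\geq e^*(p)-e(1,\lambda)\qquad\text{for all }p\geq0 .
\]
Given $v>\underline O(\lambda)$, we choose $p\geq0$ such that $-p$ is a subgradient of $e(\cdot,\lambda)$ at $v$. Then $e^*(p)=e(v,\lambda)+pv$, and we obtain
\begin{equation}\label{eq:flat}
e(v,\lambda)\leq e(1,\lambda)\qquad\text{for all }v>\underline O(\lambda).
\end{equation}

Second, let $\lambda>0$ and $R:=(5/\lambda)^{1/(2d)}$, so that $\tau(R)\leq-8/R^2$. Let $-p$ be a subgradient of $e(\cdot,\lambda)$ at $v=1$, so that $e^*(p)-e(1,\lambda)=p$. For every $s\geq R$ we have
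\[
g(r)\leq pr-\frac8{R^2}\one_{\{r>s+R\}}+\frac4{R^2}\one_{\{r>s\}} .
\]
As $\mathfrak m$ has mean one, Lemma~\ref{lm:biased} gives
\[
\limsup_{N,T\to\infty}\mathfrak m(r>s+R)\leq\frac12\limsup_{N,T\to\infty}\mathfrak m(r>s).
\]
Thus $\limsup\mathfrak m(r>jR)\leq2^{1-j}$ for all $j\geq1$. Since $\mathfrak m(\min\{r,K\})=\int_0^K\mathfrak m(r>t)\intd t$, it follows that
\begin{equation}\label{eq:vacuum}
\overline O(\lambda)\leq R+R\sum_{j\geq1}2^{1-j}=3\Big(\frac5\lambda\Big)^{\frac1{2d}}.
\end{equation}

We can now locate the transition. For $\lambda>0$, the scaling relation \eqref{eq:scaling} reads
\begin{equation}\label{eq:scaling2}
e(v,\lambda)=\lambda^{1/d}\,e\big(v\lambda^{1/(2d)},1\big).
\end{equation}
If $\lambda>5\cdot9^d$, then \eqref{eq:vacuum} gives $\underline O(\lambda)<1$. By \eqref{eq:flat}, the convex non-increasing function $e(\cdot,\lambda)$ is then constant on an interval $[v,1]$ with $v<1$, and hence on $[v,\infty)$. So $e(\cdot,1)$ attains its infimum, which we call $-\kappa$, at the point $\lambda^{1/(2d)}$. On the other hand,
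\[
e(v,1)=v^{-2}e(1,v^{2d})\to\infty\qquad\text{as }v\to0,
\]
because $e(1,\cdot)$ is continuous and $e(1,0)=\pi^2k^2/6>0$. Therefore $e(\cdot,1)$ has a smallest minimizer $v_c>0$. It is strictly decreasing on $(0,v_c]$ and equal to $-\kappa$ on $[v_c,\infty)$. We define $\lambda_c:=v_c^{2d}$, so that $0<\lambda_c\leq5\cdot9^d<15$.

To see that $\kappa>0$, take two particles, $\lambda=1$ and $R^{2d}=5$. By \eqref{eq:h}, the product of $h(r_1)$ with a sufficiently wide function of the center of mass has negative energy. Hence $2e(v,1)\leq D_2(2v,1)<0$ for large $v$.

By \eqref{eq:Phi} and \eqref{eq:scaling2},
\[
\Phi(\lambda)=\frac{\pi^2k^2}6-\lambda^{1/d}\,e\big(\lambda^{1/(2d)},1\big),\qquad\lambda>0,
\]
which proves the statement about $\Phi$ in (ii). Since $\Phi$ is differentiable, $a_c=(\kappa/d)\lambda_c^{(1-d)/d}$. Convexity and Theorem~\ref{th:typical} give $a_c\geq\Phi(\lambda_c)/\lambda_c>a_*$. For $a>0$, put $\lambda_a:=(ad/\kappa)^{d/(1-d)}$. Then
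\[
I(a)\geq\lambda_aa-\Phi(\lambda_a)\geq\lambda_aa-\kappa\lambda_a^{1/d}-\frac{\pi^2k^2}6=(1-d)\lambda_aa-\frac{\pi^2k^2}6 .
\]
If $a<a_c$, then $\lambda_a<\lambda_c$ and the second inequality is strict. If $a\geq a_c$, then $\lambda_a\geq\lambda_c$ and $\Phi'(\lambda_a)=a$, so both inequalities are equalities. Each of $\Phi$ and $I$ agrees with an analytic function to the right of its critical point and differs from that function to the left. Hence neither is analytic there, and (ii) is proved.

It remains to prove (iii), where the upper bound is \eqref{eq:vacuum}. For $\lambda>0$, the function $e(\cdot,\lambda)$ is strictly decreasing on $(0,(\lambda_c/\lambda)^{1/(2d)}]$ by \eqref{eq:scaling2}. Thus \eqref{eq:flat} forces
\[
\underline O(\lambda)\geq\min\Big\{1,\Big(\frac{\lambda_c}\lambda\Big)^{\frac1{2d}}\Big\}.
\]
For $\lambda\leq0$, we have $0<e(v,0)\leq e(v,\lambda)\leq D_1(v,\lambda)=\pi^2/(2v^2)$. A positive convex function that tends to zero at infinity is strictly decreasing, so \eqref{eq:flat} gives $\underline O(\lambda)\geq1$. Since $\overline O(\lambda)\leq1$ for every $\lambda$, the proof is complete.
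\end{proof}

\end{document}
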